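\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\title{Exact sampling of fixed-time epidemic counts on light-tailed random graphs at subpolynomial cost, with an application to Sobol indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\maketitle

\begin{abstract}
The sensitivity analysis of an epidemic on a contact network requires many runs, and each run usually treats the $N$ individuals one by one. We consider continuous-time Markov models with finitely many compartments, spontaneous transitions, and pairwise interactions along the edges of a static random graph. Reinfection is allowed. The graph, which is new at each run, is either a sparse Erd\H{o}s--R\'enyi graph or a uniform graph with prescribed degrees whose exponential moments are all bounded. We show that the compartment sizes at a fixed time can be sampled exactly in $O(N^\gamma)$ expected operations, for every $\gamma>0$, without generating the graph. For bounded degrees, the cost remains $N^{o(1)}$ for horizons $o(\log N)$. Under the randomized exponential time hypothesis, and with time-dependent rates, this cannot be extended to horizons of order $\log^3N$. We apply the sampler to the prevalence $Y$, for bounded degrees, a fixed horizon, and a fixed number of independent uniform inputs, each entering the rates affinely. All Sobol indices are then estimated with error $O(\epsilon/\Var(Y))$ at cost $(1+N^{-1}\epsilon^{-2})\,\epsilon^{-o(1)}$, whereas the usual Monte-Carlo methods cost $N\epsilon^{-2}$.
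\end{abstract}

\section{Introduction}

Individual-based models in public health have uncertain parameters and a randomness of their own. Their response can be written $Y=f(X,\xi)$, where $X=(X_1,\dots,X_p)$ gathers the inputs and $\xi$ stands for the contact network and the times of the events. The influence of a group $U\subset\{1,\dots,p\}$ of inputs is measured by the Sobol index \cite{sobol}
\begin{equation}\label{sobol}
S_U=\frac{\Var\big(\E[Y\mid X_\ell,\ \ell\in U]\big)}{\Var(Y)}.
\end{equation}
The price of an estimate is the number of calls to $f$ multiplied by the price of one call. Castellan, Cousien and Tran \cite{cct} reduced the first factor by means of warped wavelets. Their main application is a model for the spread of Hepatitis C virus (HCV) on a random graph \cite{cousien}, whose running time led them to study only seven of its parameters. We are interested here in the second factor.

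Exact simulators for epidemics on networks descend from Gillespie's algorithm \cite{gillespie} (see e.g. \cite{stonge,cure}). They process the events one at a time, so that their cost is at least of order $N$ when a positive fraction of the $N$ individuals is infected. Under homogeneous mixing, Berenbrink et al. \cite{berenbrink} and Petrack and Doty \cite{petrack} obtain a sublinear cost by grouping events. They use the fact that individuals in the same compartment are interchangeable, and it is pointed out in \cite{berenbrink} that this fails on a graph. Local access methods \cite{biswas} give the neighbourhoods of a few vertices of a large random graph, but not sums over all its vertices.

The difficulty is that a static network has a memory, since the same partners meet repeatedly. When each edge transmits at most once, the graph can be revealed along with the epidemic and then forgotten \cite{ddmt,noel}. With reinfection this is no longer possible. The large population limit is then a process on an infinite tree \cite{ganguly}, and it does not give the fluctuations at finite $N$.

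In Section \ref{sec:sampler}, we show that the compartment sizes at a fixed time can nevertheless be sampled exactly at a cost smaller than any power of $N$. This holds for all finite-state Markov models with pairwise interactions, on sparse Erd\H{o}s--R\'enyi graphs and on uniform graphs with light-tailed degrees. To our knowledge, no exact sampler with cost $o(N)$ was known, even for the contact process on a random regular graph. We rely on three earlier ideas. Over a short time, a particle system splits into small independent clusters (Harris \cite{harris}). Anonymous vertices can explore a tree by passing messages (Angluin \cite{angluin}). Given the messages carried by its edges, a random graph is a configuration model with coloured edges (see Bordenave and Caputo \cite{bordenave}, Coja-Oghlan et al. \cite{coja}, and the dynamic cavity method \cite{kanoria} for discrete time on trees). Our contribution is an exchange of messages that reproduces the continuous-time dynamics exactly, certifies that the graph is simple, and leaves the $N$ vertices with only $N^{o(1)}$ different histories.

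In Section \ref{sec:epi}, we come back to \eqref{sobol}. For the prevalence at a fixed time on graphs with bounded degrees, and a fixed number of uniformly distributed rates, we compute the numerators and the denominator of all the indices to any accuracy $\epsilon\geq N^{-1/2}$ in $\epsilon^{-o(1)}$ operations. The proofs are gathered in Section \ref{sec:proofs}.

Throughout, the value of the constant $C$ may change between occurrences, and $\log$ is the natural logarithm.

\section{An exact sampler for epidemics on random graphs}\label{sec:sampler}

\subsection{Definitions}\label{sec:def}

The individuals are the $N$ vertices of a graph $G$, and each of them is in one of $d$ states, or compartments. Every vertex and every edge carries an independent Poisson clock of rate 1. When a vertex rings, its state is redrawn from a Markov kernel $P$. When an edge rings, the pair of states at its ends is redrawn from a Markov kernel $Q$, invariant under the exchange of the two ends. The kernels may change at integer times. With a suitable unit of time, any model with spontaneous transitions and transitions across edges at constant rates has this form. For an integer horizon $T\geq1$, we want to sample
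\[
Z=(Z(1),\dots,Z(T)),
\]
where $Z(t)\in\mathbb{N}^d$ is the vector of compartment sizes at time $t$.

We are given the numbers $N_{k,s}$ of individuals with degree $k$ and initial state $s$. The graph $G$ is uniform among the simple graphs with these degrees. We assume that such graphs exist and have at least one edge. The law of $Z$ includes the randomness of $G$. Let $m=\sum_v\deg(v)$, and let $D$ have the size-biased degree distribution, $\PP(D=k)=k\sum_sN_{k,s}/m$. The degrees are \emph{light-tailed} if
\begin{equation}\label{tails}
\E[a^D]\leq M(a)\qquad\mbox{for all }a\geq1,
\end{equation}
for a finite function $M$ that does not depend on $N$.

We count as one operation an arithmetic operation, a comparison, the evaluation of an elementary function, or a draw from a uniform, binomial, Poisson or hypergeometric law. Such draws take bounded expected time with classical rejection methods (see \cite{devroye,berenbrink}). Apart from the Poisson variables, whose means are $O(N)$, the integers stored in one word have $O(\log N)$ bits. The sampler uses real numbers only to compute the parameters of its draws.

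\medskip
We start from the configuration model. A vertex of degree $k$ has $k$ numbered \emph{ports}, and the $m$ ports are paired uniformly. Conditioned on being simple, the resulting multigraph has the law of $G$. We orient each edge with a fair coin, so that each port has a \emph{role}, tail or head. Equivalently, $m/2$ tails are chosen uniformly and are joined to the heads by a uniform bijection $\sigma$.

\begin{definition}\label{def:records}
Each vertex keeps a \emph{record}, which initially contains its state, its degree and the roles of its ports. Records are extended by steps of two kinds.
\begin{itemize}
\item In an \emph{update}, random data are appended to the records. Their law may depend on all the current records, but not otherwise on $\sigma$.
\item In an \emph{exchange}, each port sends a message, possibly blank, determined by the record of its vertex. On each edge, both ports append the pair (message of the tail, message of the head) to a list called their \emph{conversation}, which is part of the record.
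\end{itemize}
The \emph{histogram} is the list of the distinct records, with their multiplicities.
\end{definition}

Fix an integer $R\geq1$. Suppose that each vertex and each edge has been given a nonnegative integer \emph{count}, known to the vertex or to both ends of the edge. Edges with a positive count, and their ports, are \emph{active}. The \emph{clusters} are the connected components formed by the active edges, single vertices included. The \emph{weight} of a cluster is the sum of the counts of its vertices and edges. A cluster is \emph{regular} if it is a tree of weight at most $R$.

The vertices learn their clusters by the following procedure, which we call a \emph{survey}. It begins with $R$ exchanges. In each of them, a vertex sends a \emph{description} on an active port $i$ if it has already received descriptions on all its other active ports. This description consists of its current state, its count, and the ordered list of its active ports, each with its role, its count and the description received on it (a star for port $i$). Descriptions of weight larger than $R$ are withheld, and all other messages are blank. After these exchanges, a vertex that has received descriptions on all its active ports assembles them in the same way into its \emph{view}. The vertices with no view, or with a view of weight larger than $R$, are given distinct \emph{tags} in random order. In a last exchange, they send their tag and the port number on each active port.

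\begin{definition}\label{def:sampler}
Let $R,q\geq1$ be integers and let $B$ be a positive multiple of $T$. The sampler draws the roles and then proceeds as follows.
\begin{enumerate}
\item \emph{Test of simplicity.} Each vertex draws a uniform colour in $\{1,\dots,q\}$ and sends it on all its ports. A port is \emph{doubtful} if the colour it receives is that of its own vertex, or is also received on another port of this vertex. Each port tells its partner whether it is doubtful. Edges with two doubtful ports get count 1, and all other counts are 0. A survey is made. If the tags reveal a loop or parallel edges, the sampler starts again with a new configuration.
\item \emph{Dynamics.} For each of $B$ consecutive time slices of length $T/B$, every vertex draws independent Poisson$(T/B)$ counts for itself and for each of its tails, and sends the latter to the heads. These counts are the numbers of rings in the slice. A survey is made. In each regular cluster, the vertex with the lexicographically smallest view draws the states of the whole cluster at the end of the slice, given the counts. This outcome is spread along the active edges in $R$ exchanges. The other clusters, which are known from the tags, are simulated ring by ring.
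\end{enumerate}
Only the histogram is stored, and $Z$ is read from it.
\end{definition}

Let us explain these choices. The sampler is fast if many vertices share the same record. The records therefore do not contain the times of the rings, which would have to be known with a precision of order $1/N$ to order all adjacent rings. Instead, a single vertex settles the outcome for its cluster. Descriptions contain current states only, so that the past of a vertex does not spread to the records of the others. Finally, tags are spent only on the rare vertices whose survey fails. This is what allows us to treat cycles exactly.

\subsection{Computational properties}

A bijection from tails to heads is \emph{compatible} with the records if it only joins ports that have the same conversation.

\begin{lemma}\label{lem:uniform}
After any number of steps, and conditionally on the records, $\sigma$ is uniform among the compatible bijections.
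\end{lemma}

\begin{proof}
This is true initially. The data appended in an update are independent of $\sigma$ given the records, and they leave the conversations unchanged. In an exchange, the new records are a function of the old ones and of $\sigma$. Among the bijections compatible with the old records, those that produce given new records are exactly those compatible with the new records. A uniform law conditioned on a subset is uniform on this subset.
\end{proof}

The records thus form a Markov chain, and each exchange can be simulated as if a new compatible bijection were drawn. Since the rules do not depend on the names of the vertices, the histogram is also a Markov chain. Appendix \ref{app} shows how to perform its steps at a cost almost linear in the number of distinct records.

\begin{theorem}\label{th:main}
For all choices of $B$, $R$ and $q$, the output of the sampler has exactly the law of $Z$. These parameters can be chosen so that the following bounds hold, whatever the kernels and the initial states.
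\begin{enumerate}
\item[(i)] Under \eqref{tails}, for any given $\gamma>0$, the expected cost is at most $CN^\gamma$, where $C$ depends only on $\gamma$, $d$, $T$ and $M$.
\item[(ii)] If the degrees are at most $\Delta$ and $\rho:=(\log N)/T\geq4$, the expected cost is at most
\[
C\,N^{C/\log\rho},
\]
where $C$ depends only on $d$ and $\Delta$.
\end{enumerate}
\end{theorem}

For bounded degrees, the cost is therefore $N^{O(1/\log\log N)}$ when $T$ is fixed, and $N^{o(1)}$ as long as $T=o(\log N)$. Drawing the degrees at random gives the following result.

\begin{corollary}\label{cor:er}
Let $G$ be the Erd\H{o}s--R\'enyi graph with edge probability $c/N$, where $0<c<N$, and let the initial states be fixed independently of $G$. For every $\gamma>0$, $Z$ can be sampled exactly at expected cost at most $CN^\gamma$, where $C$ depends only on $\gamma$, $d$, $T$ and $c$.
\end{corollary}

Some restriction on the horizon is needed, under a standard assumption from complexity theory. By the sparsification lemma \cite{ipz}, the randomized exponential time hypothesis can be stated as follows: there are $\kappa,\delta>0$ such that no bounded-error algorithm decides in time $O(2^{\delta n})$ the satisfiability of 3-CNF formulas with $n$ variables and at most $\kappa n$ clauses.

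\begin{prop}\label{prop:barrier}
Under this hypothesis, there are $\gamma,C>0$ for which the following holds. No probabilistic Turing machine samples $Z(T)$ within total variation $1/10$, in expected time $O(N^\gamma)$, for all models on the random 3-regular graph with $d=19$, with $T\leq C\log^3N$, and with time-dependent kernels whose entries are in $\{0,\frac12,1\}$.
\end{prop}

\section{Sobol indices for epidemics on networks}\label{sec:epi}

We now let the kernels depend on the inputs $X$. If $Y$ is a function of $Z$, the runs produced by Theorem \ref{th:main} or Corollary \ref{cor:er} have the same law as ordinary ones. The estimators of Jansen \cite{jansen} and of \cite{cct} therefore keep all their statistical properties, while $n$ runs cost $nN^{o(1)}$ instead of $nN$. For the prevalence, the number of runs can be reduced too.

\subsection{Indices of all orders for the prevalence}

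\begin{theorem}\label{th:sobol}
Assume that the degrees are at most $\Delta$ and that the table $(N_{k,s})$ does not depend on $X$. Assume that $X_1,\dots,X_p$ are independent and uniform on $[0,1]$, and that the entries of the kernels are affine in each $X_\ell$ separately. Let $Y$ be the proportion of individuals in a given set of compartments at time $T$, with $\Var(Y)>0$. For every $N$ and every $0<\epsilon\leq1/20$, there are estimators $\widehat S_U$ such that
\[
\E\Big[\max_{U\subset\{1,\dots,p\}}\big(\widehat S_U-S_U\big)^2\Big]\leq\frac{C\epsilon^2}{\Var(Y)^2},
\]
and whose total expected cost is at most
\begin{equation}\label{cost:sobol}
C\Big(1+\frac1{N\epsilon^2}\Big)\,\epsilon^{-C/\log\log(1/\epsilon)}.
\end{equation}
The constant $C$ depends only on $d$, $\Delta$, $T$ and $p$.
\end{theorem}

The estimators are obtained by running the sampler at the nodes of a quadrature rule, on a reduced population if $N>\epsilon^{-2}$. Polynomial methods for Sobol indices are classical (see e.g. \cite{sudret}), but with event-by-event runs the same scheme would still cost at least $\epsilon^{-2}$. The bound \eqref{cost:sobol} has an elbow at $\epsilon=N^{-1/2}$, the size of the demographic fluctuations. Above it, the cost does not depend on $N$ and is smaller than any power of $1/\epsilon$. Below it, the gain over the Monte-Carlo cost $N\epsilon^{-2}$ is $N^2\epsilon^{o(1)}$.

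\subsection{Models for the spread of HCV}

In models such as that of \cite{cousien}, the state of an individual combines a stage of infection and care, a stage of fibrosis and an injection status. A susceptible is infected at a rate proportional to the number of infected partners, which is described by $Q$. Diagnosis, treatment, cure and the progression of the disease are described by $P$, and cured individuals may be infected again. The entries of the kernels are sums of products of rates, relative risks and branching probabilities, so they are affine in each of these inputs. Our results apply to the Markov versions of these models on a static graph. Fixed delays have to be replaced by chains of exponential stages, and a network that changes during the epidemic is not covered.

\section{Conclusion}

Over a fixed horizon, the memory of a light-tailed random network can be summarized without loss by $N^{o(1)}$ individual histories and their multiplicities. This gives exact runs at subpolynomial cost, with no metamodel and no moment closure. The results are asymptotic. The constants in the proofs are large, we have not implemented the sampler, and we do not claim a gain at the population sizes of current studies.

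Several questions remain. Horizons between $\log N$ and $\log^3N$ are covered neither by the subpolynomial bounds of Theorem \ref{th:main} nor by Proposition \ref{prop:barrier}. They include the time needed by an outbreak started from one case to become macroscopic. Degrees with exponential or power-law tails are not covered either. Finally, we do not know whether a cost polylogarithmic in $N$ is possible for fixed $T$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}

In case (i), let $\Delta$ be the largest degree. By the Cauchy--Schwarz inequality, $m/N\leq\E D\leq M(2)$. Hence \eqref{tails} gives
\begin{equation}\label{degrees}
m\leq CN,\qquad\sum_va^{\deg(v)}\leq N+mM(a),\qquad\Delta\leq C\log N.
\end{equation}
We write $A$ for a sufficiently large constant depending only on $d$.

\medskip\noindent\textbf{Step 1: Exactness.}

\smallskip\noindent
Let us first run the procedure with an actual bijection $\sigma$. Call a walk along active edges non-backtracking if it never leaves a vertex by the port through which it has just entered. By induction, a description sent on port $i$ lists the tree of all non-backtracking walks from the sender that do not begin with port $i$. If a cluster contains a cycle, which may be a loop or a pair of parallel edges, each of its vertices starts arbitrarily long non-backtracking walks, and so has no view. If the cluster is a tree, any view describes all of it. If it is regular, it has at most $R$ edges and no description is withheld, so that all its vertices have a view after $R$ exchanges. Thus the tagged vertices are exactly those of the irregular clusters, and the last exchange reveals these clusters edge by edge.

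In a regular cluster, distinct vertices have distinct views. Indeed, two equal views give an automorphism of the cluster that preserves the orientations and the order of the active ports at each vertex. An automorphism of a finite tree fixes a vertex or reverses an edge. The orientations exclude the second case, and the order of the ports then forces the identity. Each vertex can compute all the views of its cluster from its own. It therefore knows whether its view is the smallest, and it can find its own entry in an outcome listed in the order of the views.

Loops and parallel edges have only doubtful ports. They are active in the test and lie in irregular clusters. So the test is passed if and only if the multigraph is simple, and the accepted graph has the law of $G$. In a slice, the kernels are constant because $B$ is a multiple of $T$. Given the counts, the clusters evolve independently, and the rings of each cluster occur in uniform order. The second phase therefore produces the states at the ends of the slices with the right joint law. By Lemma \ref{lem:uniform} and Lemma \ref{lem:bulk}, the histogram has the same law when it is simulated without $\sigma$.

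\medskip\noindent\textbf{Step 2: Cost in terms of the number of records.}

\smallskip\noindent
Janson \cite[Th.~1.1]{janson} proved that, along degree sequences with $m\to\infty$, the probability that the configuration model is simple is bounded away from 0 for large $m$ if $\sum_v\deg(v)^2=O(m)$. This condition says that $\E D$ is bounded. For bounded $m$ there are finitely many degree sequences, up to isolated vertices. Hence
\begin{equation}\label{simple}
\PP(\mbox{the multigraph is simple})\geq1/C.
\end{equation}
By Wald's identity, it is enough to bound the expected cost of one attempt, in the unconditioned configuration model. For the analysis, we draw the counts of all slices even if the test fails.

Let $H$ be the number of distinct records at the end of the attempt, and let $K$ be the largest count. Records are only extended, so there are never more than $H$ of them. There are $O(BR)$ steps, and the exchanges are handled by Lemma \ref{lem:bulk}. Colours and counts are drawn one coordinate at a time, by splitting each class of identical records with at most $q$ or $K+1$ binomial draws.

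To draw the outcomes of regular clusters, consider the Markov chain on (remaining counts, states) that picks a clock with probability proportional to its remaining count and makes it ring. This chain has at most $2^Rd^{R+1}$ states and stops after at most $R$ steps. Its final law is computed by dynamic programming, and one multinomial draw then treats a whole class of identical records. This takes at most $A^R$ operations for each class. In each slice, the irregular clusters have at most $H$ vertices in total, since tags are distinct, and so at most $H(1+\Delta)K$ rings. Altogether,
\begin{equation}\label{cost}
\mbox{cost of an attempt}\leq C\,H\,A^R\,\big(BRq(1+\Delta)(1+K)\log N\big)^{C_0},
\end{equation}
where $C_0$ is an absolute constant.

Since $T/B\leq1$, we have $\PP(K\geq j)\leq B(N+m)/j!$ for $j\geq2$. Our choices will satisfy $B\leq C\log N$. As $H\leq N$, it follows that
\begin{equation}\label{maxcount}
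\E\big[H(1+K)^{C_0}\big]\leq(1+\log N)^{C_0}\,\E H+C.
\end{equation}

\medskip\noindent\textbf{Step 3: Records of the ordinary vertices.}

\smallskip\noindent
For a vertex $v$, let $L_0(v)$ be the weight of its cluster in the test, and let $L(v)$ be the sum of the weights of its clusters in the $B$ slices. Fix an integer $k_0$. We say that $v$ is \emph{ordinary} if $\deg(v)\leq k_0$, if its $B+1$ clusters are trees, and if $L_0(v)\leq R$ and $L(v)\leq R$. All the clusters of an ordinary vertex are regular. Its record is determined by:
\begin{itemize}
\item its degree, its initial state and its colour;
\item for each port, the role, the colour received, whether the partner is doubtful, and the set of slices in which the port is active;
\item its $B+1$ views and the $B$ outcomes of its clusters.
\end{itemize}
Indeed, during a survey or the spreading of an outcome, inactive ports carry only blanks, and the messages on active ports are functions of the view and of the outcome.

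A cluster of weight $w$ has at most $w$ edges. With the counts written in unary, a view and an outcome are encoded by a self-delimiting word of length $O(1+w)$, with a constant depending only on $d$. Here we use that descriptions mention neither degrees nor port numbers. The third item is thus encoded by $O(B+R)$ bits, and the ordinary vertices have at most
\begin{equation}\label{ordinary}
(k_0+1)\,\big(2^{B+2}q\big)^{k_0+1}A^{B+R}
\end{equation}
distinct records.

\medskip\noindent\textbf{Step 4: Number of other vertices.}

\smallskip\noindent
Let $u\geq2$, and assume that
\begin{equation}\label{param}
\E\big[e^{2uTD}\big]\leq2^B,\qquad\E\big[D^2(2u)^D\big]\leq q,\qquad R=\Big\lceil\frac{\log N}{\log u}\Big\rceil.
\end{equation}
We prove that the expected number of vertices that are not ordinary is at most
\begin{equation}\label{others}
\#\{v:\deg(v)>k_0\}+100R^2\Delta^5+\frac1N\sum_v\Big(e^{2uT(\deg(v)+1)}+(2u)^{\deg(v)}\Big).
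\end{equation}

\noindent\underline{Comparison with a tree}

\smallskip
Fix $v$, and explore its clusters edge by edge, giving up as soon as $L_0(v)$ or $L(v)$ is found to exceed $R$. At most $2R+3$ vertices of these clusters are visited. To decide which edges are active, it is enough to pair the ports of these vertices and of their neighbours. This makes at most $10R\Delta^2$ pairings.

To pair a port, draw one of the $m$ ports uniformly, and repeat until the draw is admissible. We say that a \emph{collision} occurs if the first draw belongs to a vertex already seen. At the $i$-th pairing, this has probability at most $i\Delta/m$. Until a collision, the exploration coincides with the same exploration on a Galton--Watson tree whose root has degree $\deg(v)$ and whose other vertices have independent degrees distributed as $D$. Colours and Poisson counts are independent of the pairing, and are taken equal in the two explorations. The probability of a collision is at most $100R^2\Delta^5/m$, and it is zero if $v$ is isolated. At most $m$ vertices are not isolated, which gives the second term of \eqref{others}. It remains to bound $L$ and $L_0$ on the tree. The two inductions below are on the height at which the tree is cut, and they extend to the whole tree by monotone convergence.

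\medskip\noindent\underline{Upper bound for $L$}

\smallskip
Let $w$ be a vertex other than the root, and let $J$ be a set of $j$ slices. Let $L_w(J)$ be the sum over these slices of the weights of the clusters of $w$ in the subtree rooted at $w$. We claim that
\begin{equation}\label{claim}
\E\big[u^{L_w(J)}\big]\leq2^j.
\end{equation}
The counts of $w$ itself contribute a factor $e^{(u-1)jT/B}$. The edge to a child $w'$ has a total count $\nu$ in $J$, which is Poisson$(jT/B)$. It is active in a subset $J'$ of at most $\nu$ slices of $J$, and it contributes $\nu+L_{w'}(J')$ to $L_w(J)$. By the induction hypothesis, the corresponding factor is at most $\E[(2u)^\nu]=e^{(2u-1)jT/B}$. These contributions are independent given the degree of $w$, and $w$ has $D-1$ children. Since $j\leq B$, Jensen's inequality and \eqref{param} give
\[
\E\big[u^{L_w(J)}\big]\leq\E\big[e^{2uTDj/B}\big]\leq\big(\E\big[e^{2uTD}\big]\big)^{j/B}\leq2^j,
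\]
which is \eqref{claim}. The same computation at the root, with $j=B$, yields
\begin{equation}\label{momentL}
\E\big[u^{L}\big]\leq e^{2uT(\deg(v)+1)}.
\end{equation}

\noindent\underline{Upper bound for $L_0$}

\smallskip
Let $L'_w$ be the number of edges that can be reached downwards from $w$ by leaving each vertex through a doubtful port. At the root, this number is at least $L_0$. We claim that $\E[u^{L'_w}]\leq2$, conditionally on the colours of $w$ and of its parent. If $w$ has degree $k$, some port leading to a child is doubtful with probability at most $k^2/q$. Otherwise $L'_w=0$. Given the colours of the children, their subtrees are independent, and each child contributes a factor at most $2u$ by the induction hypothesis. Hence
\[
\E\big[u^{L'_w}\big]\leq1+\frac{\E[D^2(2u)^D]}{q}\leq2,
\]
and at the root
\begin{equation}\label{momentL0}
\E\big[u^{L_0}\big]\leq(2u)^{\deg(v)}.
\end{equation}
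Since $u^{-R}\leq1/N$, Markov's inequality applied to \eqref{momentL} and \eqref{momentL0} gives the last term of \eqref{others}.

\medskip\noindent\textbf{Step 5: Choice of the parameters.}

\smallskip\noindent
The expectation of $H$ is at most the sum of \eqref{ordinary} and \eqref{others}.

For (i), fix $u$ so large that $A^{2/\log u}\leq e^{\gamma/3}$. Then $A^{2R}\leq A^2N^{\gamma/3}$. The constants $B=T\lceil\log_2M(e^{2uT})\rceil$ and $q=\lceil M(8u)\rceil$ satisfy \eqref{param}. Choose $\delta>0$ with $(2^{B+2}q)^\delta\leq e^{\gamma/3}$, and let $k_0=\lfloor\delta\log N\rfloor$. By \eqref{degrees} with $a=e^{1/\delta}$, at most $C$ vertices have degree larger than $k_0$. The last term of \eqref{others} is also bounded, by \eqref{degrees}. Thus $\E H\leq CA^RN^{\gamma/3}\log^7N$. By \eqref{cost} and \eqref{maxcount}, the expected cost is at most $CN^{2\gamma/3}(\log N)^C\leq CN^\gamma$.

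For (ii), take
\[
u=\sqrt\rho,\qquad B=\lceil3u\Delta\rceil T,\qquad q=\lceil\Delta^2(2u)^\Delta\rceil,\qquad k_0=\Delta.
\]
Then \eqref{param} holds, and $u\leq\log N$. By \eqref{cost}, \eqref{maxcount}, \eqref{ordinary} and \eqref{others}, the logarithm of the expected cost is at most
\[
C\big(uT+R+\log\log N\big)\leq C\Big(\frac{\log N}{\sqrt\rho}+\frac{\log N}{\log\rho}+\log\log N\Big)\leq C\,\frac{\log N}{\log\rho},
\]
because $4\leq\rho\leq\log N$.\qed

\subsection{Proof of Corollary \ref{cor:er}}

We may assume that $N\geq2c$, since bounded populations can be simulated directly. Let $\beta=c/(N-c)$. Draw a Poisson$(\beta N^2/2)$ number $m/2$ of edges, with independent uniform ends. Each pair of vertices receives a Poisson$(\beta)$ number of edges, and each vertex a Poisson$(\beta/2)$ number of loops, all independently. This multigraph is simple with probability at least $\exp(-\beta N/2-\beta^2N^2/4)\geq1/C$. Conditioned on this event, it is the Erd\H{o}s--R\'enyi graph with edge probability $\beta/(1+\beta)=c/N$. Conditioned on its degrees, it is a configuration model. It is therefore enough to draw a new table $(N_{k,s})$ at the beginning of each attempt.

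To draw the table, we must throw $m$ ports uniformly on the vertices. When $r$ ports remain, we add an independent Poisson$(r/2N)$ number to each degree, by splitting the classes of the table. We keep the result if the total increment $I$ is at most $r$, and discard it otherwise. Given the totals, the ports that are kept are independent and uniform. Moreover,
\[
\E\big[I\,\mathbf 1_{I\leq r}\big]=\frac r2\,\PP(I\leq r-1)\geq\frac r4,
\]
so that more than $i$ iterations are needed with probability at most $(3/4)^i\,\E m$. An iteration costs at most a constant times the product of one plus the largest degree and one plus the largest increment. These two factors have polylogarithmic moments. By H\"older's inequality, the table has polylogarithmic expected cost.

Outside an event of exponentially small probability, $cN/2\leq m\leq3cN$, and the degrees can be bounded by independent Poisson$(4c)$ variables $D_v$. The variables $(D_v!)^{1/8}$ have a finite fourth moment. By the fourth moment bound for centred sums, $\sum_v(D_v!)^{1/8}\leq CN$ with probability $1-O(N^{-2})$. On these events, \eqref{tails} holds with $M(a)=C\sup_k ka^k/(k!)^{1/8}$. We use the parameters given by Step 5 for this function $M$. Whatever the degrees, \eqref{cost} with $H\leq N$ bounds the cost of an attempt by a variable whose $L^2$ norm is at most $CN^{1+\gamma}$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $CN^\gamma$.\qed

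\subsection{Proof of Proposition \ref{prop:barrier}}

Take a formula with $n$ variables and at most $\kappa n$ clauses, and let $N=32^n$. A vertex is either empty or a cell. A cell has an index modulo 3 and a bit, and it carries no token, a waiting token or a satisfied token. This makes 19 states. Initially, $4^n$ vertices are cells of index 1 with a waiting token, and the others are empty. Time is cut into periods of length $\lceil2\log N\rceil$. In each period, only one of the following rules is in force.
\begin{enumerate}
\item A cell of index $j$ passes its token to an empty neighbour, which becomes a cell of index $j+1$.
\item A cell redraws its bit uniformly.
\item A cell of index $j$ passes its token to a neighbouring cell of index $j'$, for a prescribed $j'=j\pm1$.
\item A token becomes satisfied if the bit of its cell has a prescribed value.
\item A waiting token is deleted.
\item A satisfied token becomes waiting.
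\end{enumerate}
We apply rule 1 for $j=1,\dots,n-1$, and then rule 2. For each clause in turn, we use rule 3 to bring the tokens to the positions of its variables, where rule 4 tests the literals. We then apply rules 5 and 6. There are $O(n^2)$ periods, so that $T\leq C\log^3N$. With probability tending to 1, every clock rings in every period.

In the configuration model, pair the ports of each cell when it is created. There are $O(n4^n)$ pairings, so a collision has probability $O(n^216^n/N)=o(1)$. By \eqref{simple}, this also holds in $G$. Without collision, the cells form $4^n$ disjoint paths of $n$ vertices, with no other edge between cells. These paths carry independent uniform assignments, and a token survives if and only if its assignment satisfies the formula. With probability tending to 1, $Z(T)$ thus shows a surviving token exactly when the formula is satisfiable.

Suppose that a sampler exists with $\gamma=\delta/6$, and stop it after ten times the bound on its expected running time. This decides satisfiability in time $O(2^{\delta n})$ with error at most $1/5+o(1)$, which contradicts the hypothesis.\qed

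\subsection{Proof of Theorem \ref{th:sobol}}

We call infected the individuals counted in $Y$. For a variable $F$ with values in $[0,1]$, let $V_U(F)=\Var(\E[F\mid X_\ell,\ \ell\in U])$. Then $\sqrt{V_U}$ is a seminorm bounded by the $L^2$ norm, and $\sqrt{V_U(F)}\leq1/2$. Hence
\begin{equation}\label{lipschitz}
|V_U(F)-V_U(F')|\leq\|F-F'\|_2,
\end{equation}
and the same inequality holds for the variance.

\medskip\noindent\textbf{Step 1: Polynomial approximation.}

\smallskip\noindent
Start from the set $\{v\}$ at time $T$ and go backwards in time. Whenever a vertex of the set, or an edge touching it, rings, note this ring and add the ends of the edge, if any, to the set. The state of $v$ at time $T$ depends only on the initial states and on the $W_v$ rings noted. After $j$ rings, the next one comes at rate at most $(\Delta+1)(j+1)$. By comparison with a Yule process, on any graph with degrees at most $\Delta$,
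\begin{equation}\label{yule}
\PP(W_v\geq j)\leq\theta^j,\qquad\theta=1-e^{-(\Delta+1)T}.
\end{equation}
Given the graph and the clocks, the probability that $v$ and $w$ are both infected when $X=x$ is a polynomial of degree at most $W_v+W_w$ in each $x_\ell$. Let $j=\lceil\log\epsilon/\log\theta\rceil$. Discard the event $\max(W_v,W_w)\geq j$, take expectations, and average over $v=w$, or over all pairs $(v,w)$. This shows that $\E[Y\mid X=x]$ and $\E[Y^2\mid X=x]$ are uniformly within $2\epsilon$ of polynomials with values in $[0,1]$ and of degree less than $2j$ in each variable. This holds for every population with degrees at most $\Delta$.

\medskip\noindent\textbf{Step 2: Concentration.}

\smallskip\noindent
Let $\pi(k,s)=N_{k,s}/N$. Consider the Galton--Watson tree in which the degree and the initial state have law $\pi$ at the root, and law $kN_{k,s}/m$ at the other vertices. Let $\mu_\pi(x)$ be the probability that its root is infected at time $T$.

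In the configuration model, where loops are ignored, take two independent uniform vertices. Explore backwards from both, pairing all the ports of each vertex that enters one of the two sets. Unless the two vertices are equal or a collision occurs, this coincides with the explorations of two independent trees. Let $I$ be the number of pairings in these trees. It is zero if both roots are isolated, which fails with probability at most $2m/N$. So \eqref{yule} gives $\E I\leq\E I^2\leq Cm/N$. The $i$-th pairing is a collision with probability at most $(i+1)\Delta/m$, given the past. The coupling thus fails with probability at most $1/N+C\,\E I^2/m\leq C/N$. The first two moments of $Y$ are therefore within $C/N$ of $\mu_\pi(x)$ and $\mu_\pi(x)^2$. Expanding the square, and then conditioning on simplicity with \eqref{simple}, we obtain on $G$
\begin{equation}\label{concentration}
\E\big[(Y-\mu_\pi(x))^2\mid X=x\big]\leq C/N.
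\end{equation}

Let $\pi'$ be another law with degrees at most $\Delta$ and positive mean degree. The size-biased versions of $\pi$ and $\pi'$ are at $\ell^1$ distance at most $2\Delta\|\pi-\pi'\|_1N/m$. Coupling the two trees vertex by vertex and using $\E I\leq Cm/N$, we get
\begin{equation}\label{continuity}
|\mu_\pi(x)-\mu_{\pi'}(x)|\leq C\|\pi-\pi'\|_1.
\end{equation}

\medskip\noindent\textbf{Step 3: The estimators.}

\smallskip\noindent
If $N\leq\epsilon^{-2}$, set $Y'=Y$ and $n=\lceil1/(N\epsilon^2)\rceil$. Otherwise set $n=1$, and let $Y'$ be the prevalence, with the same inputs $X$, in the population given by
\[
N'_{k,s}=2(\Delta+1)\lceil\pi(k,s)\epsilon^{-2}\rceil.
\]
These degrees are those of a disjoint union of regular graphs. The size of this population is of order $\epsilon^{-2}$, and its law $\pi'$ satisfies $\|\pi-\pi'\|_1\leq C\epsilon^2$. By \eqref{concentration} and \eqref{continuity}, we have in both cases
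\begin{equation}\label{reduced}
\|Y-Y'\|_2\leq C\epsilon,\qquad\Var(Y'\mid X=x)\leq Cn\epsilon^2.
\end{equation}

Fej\'er's quadrature rule \cite{fejer} with $4j$ nodes on $[0,1]$ has explicit positive weights and is exact for polynomials of degree less than $4j$. Let $\widetilde X$ have independent coordinates distributed according to this rule. At each of the $(4j)^p$ values $x$ of $\widetilde X$, draw $n$ copies of $Y'$. Let $\widehat g_1(x)$ and $\widehat g_2(x)$ be the empirical means of $Y'$ and of its square, and let $g_1(x)$ and $g_2(x)$ be their expectations. With moments taken over $\widetilde X$ only, define
\[
\widehat V_U=\Var\big(\E[\widehat g_1(\widetilde X)\mid\widetilde X_\ell,\ \ell\in U]\big),\qquad\widehat V=\E\big[\widehat g_2(\widetilde X)\big]-\big(\E\big[\widehat g_1(\widetilde X)\big]\big)^2,
\]
and $\widehat S_U=\widehat V_U/\widehat V$, with $0/0=0$. Since $\widehat g_2\geq\widehat g_1^{\,2}$, we have $0\leq\widehat S_U\leq1$.

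For the polynomials of Step 1, these two expressions have the same values under the laws of $X$ and of $\widetilde X$. Applying \eqref{lipschitz} under both laws, together with \eqref{reduced}, we obtain
\[
\max_U|\widehat V_U-V_U(Y)|+|\widehat V-\Var(Y)|\leq C\big(\epsilon+\|\widehat g_1-g_1\|+\|\widehat g_2-g_2\|\big),
\]
where $\|\cdot\|$ is the $L^2$ norm for the law of $\widetilde X$. The square function is 2-Lipschitz on $[0,1]$, so \eqref{reduced} gives $\E\|\widehat g_i-g_i\|^2\leq C\epsilon^2$ for $i=1,2$. The error bound then follows from
\[
\widehat S_U-S_U=\frac{\widehat V_U-V_U(Y)+\widehat S_U\,(\Var(Y)-\widehat V)}{\Var(Y)}.
\]

We have made $(4j)^pn$ runs, with $j\leq C\log(1/\epsilon)$, on a population of size at most $C\epsilon^{-2}$. By Theorem \ref{th:main}(ii), or by direct simulation if this size is below $e^{4T}$, each run costs at most $C\epsilon^{-C/\log\log(1/\epsilon)}$. Computing the quadrature and the $2^p$ estimators takes a number of operations polynomial in $j$. This proves \eqref{cost:sobol}.\qed

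\appendix

\section{Exchanges on a histogram}\label{app}

\begin{lemma}\label{lem:bulk}
Suppose that the messages to be sent have been computed, and that the records have length at most $\lambda\geq\Delta+2$. The histogram after an exchange can be drawn exactly in $O(H(\lambda\log N)^{C_1})$ operations, where $H$ is the number of distinct records after the exchange and $C_1$ is an absolute constant. The same holds for the initial draw of the roles.
\end{lemma}

\begin{proof}
Store the contents of an urn in a balanced binary tree, with one leaf for each kind of ball and with partial sums at the inner nodes. To draw $n$ balls without replacement, split $n$ between the two subtrees by a hypergeometric draw, and continue only in the subtrees that receive a positive number. The cost is at most a constant times the depth of the tree for each kind of ball obtained.

Sort the ports by conversation, role and message sent. By Lemma \ref{lem:uniform}, the tails and the heads with a given conversation are joined by a uniform bijection, independently for different conversations. We first draw the table $n(a,b)$ of the numbers of edges whose tail sends $a$ and whose head sends $b$. For this, each group of tails that send the same message draws from the urn of the messages of the heads. Permuting the ports inside a group of tails, or a group of heads, preserves the table and the law of the bijection. Given the table, the messages received by each group are therefore arranged uniformly, independently for different groups. We put them in one urn for each group.

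Now take a class of identical records. It draws as many messages as it has members from the urn of its first port, and splits according to the messages obtained. Each subclass does the same for the second port, and so on. This distributes the messages of every urn uniformly, and so gives the right law. For each port number, at most $H$ subclasses are created over all classes. The tables have at most $\Delta H$ nonzero entries in total, and each urn has at most $\Delta H$ kinds of balls. The bound follows. The roles are drawn in the same way, from a single urn containing $m/2$ tails and $m/2$ heads.
\end{proof}

\end{document}
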